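# The Asymptotic Gains That Adaptive Control Can Attain Without Drift: An Integral Criterion for Linear Plants with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When no bound on the unknown parameters is available, robust adaptive controllers usually accept a residual error in order to keep their feedback gain bounded. This paper determines how much accuracy has to be given up. We consider controllable linear plants of any order, with measured state, matched constant parameters of unknown size and matched bounded disturbances. Let $b$ be continuous and non-decreasing. A causal controller can keep the ratio $|u|/|x|$ bounded and have asymptotic gain $b$, up to a factor depending on the size of the parameters, if and only if $\int_0^1 ds/b(s)<+\infty$. Thus the residual error can be removed, but a linear asymptotic gain is impossible. For the scalar plant, the same integral bounds from below the feedback gain that a disturbance can force, and an explicit switching controller attains every admissible $b$ with no parameter-dependent factor. Finally, every finite-dimensional, time-invariant, locally Lipschitz controller for these plants either drifts under a vanishing disturbance, or bursts forever under a vanishing disturbance and a bounded parameter whose rate of change tends to zero.

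**Notation.** The following conventions are used.

∗ $\mathbb R_+=[0,+\infty)$, $s^+=\max(s,0)$, and $1/0=+\infty$ in integrals.

∗ $|\cdot|$ is the Euclidean norm of a vector or the induced norm of a matrix. A prime denotes transposition, $I$ is the identity matrix, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

∗ For a measurable signal $f$ on $\mathbb R_+$, we write $\|f\|_\infty$ for the essential supremum of $|f|$ and $\|f\|_a=\lim_{t\to+\infty}\operatorname{ess\,sup}_{\tau\ge t}|f(\tau)|$ for its asymptotic size. Differential inequalities hold almost everywhere.

# 1) Introduction

Karafyllis and Krstic [10] compare three adaptive controllers for the plant $\dot y=\theta y+u+d$, where no bound on $\theta$ or $d$ is known.

- The classical controller regulates exactly when $d\equiv0$, but a bounded disturbance can drive its gain to infinity.
- The $\sigma$-modification stops this drift and leaves an offset that depends on $\theta$.
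- Deadzone-Adapted Disturbance Suppression (DADS) stops the drift and confines the error asymptotically to a set of assignable, positive radius.

The notions of [10] allow a question about all controllers at once: which asymptotic gain functions and residual constants are compatible with the absence of drift? In particular, must the output asymptotic gain property be only "practical"?

We answer this question for controllable linear plants with measured state and matched uncertainty. Drift means that the ratio $|u(t)|/|x(t)|$ is unbounded. Let $b(s)$ describe the guaranteed asymptotic error under disturbances of asymptotic size $s$. The results are the following.

i) Up to a parameter-dependent factor, $b$ can be attained without drift if and only if $1/b$ is integrable near zero (Theorem 1). Necessity holds for every well-posed causal controller, whatever its dimension or structure. For example, $b(s)=\sqrt s$ is attainable, although it has no residual constant, while $b(s)=s$ is not.

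ii) For the scalar plant and an error bound $b$ independent of $\theta$, disturbances of amplitude $D$ force a worst-case feedback gain of at least $\theta+\int_0^Dds/b(s)$. When $b$ is eventually constant and $\theta\ge0$, a deadzone law with one binary switch meets this bound within a factor of two and an additive constant (Theorem 2).

iii) The switching controller of ii) also regulates exactly when the disturbance and the rate of change of a bounded parameter tend to zero. No finite-dimensional, time-invariant, locally Lipschitz controller does this while keeping its state bounded (Theorem 3).

Two examples mark the limits of the positive results. If the gain is to be bounded uniformly for bounded data, then exact convergence cannot be uniform for all parameters, and nonlinear regressors can make a residual error unavoidable.

# 2) Asymptotic Gain and Drift Notions for Adaptive Systems

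Consider the plant

$$\dot x=Ax+B(u+\Theta x+d),\qquad x\in\mathbb R^n,\quad u,d\in\mathbb R^m. \tag{1}$$

Throughout, $(A,B)$ is a known controllable pair and $B$ has full column rank. The matrix $\Theta\in\mathbb R^{m\times n}$ is unknown, and it is constant unless stated otherwise. The disturbance is an arbitrary $d\in L^\infty(\mathbb R_+;\mathbb R^m)$.

A *controller* is any rule that produces $u(t)$ from the values of $x$ on $[0,t]$. It may be time-varying, hybrid or infinite-dimensional. We require only that the loop is well posed, in the following sense.

- For all $\Theta$, $x(0)$ and $d$, there is a unique closed-loop solution on $\mathbb R_+$.
- State-dependent disturbances are allowed. If $\omega:\mathbb R^n\to\mathbb R^m$ is bounded, continuous, and locally Lipschitz away from $0$, then for all $\Theta$ and $x(0)$ there is a disturbance whose solution satisfies $d(t)=\omega(x(t))$.

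Since the controller sees only $x$, we have the following *exchange property*: a bounded solution for $(\Theta,d)$ is also the solution for $(\tilde\Theta,\,d+(\Theta-\tilde\Theta)x)$, for every $\tilde\Theta$.

The *gain* along a solution is

$$k(t)=|u(t)|/|x(t)|, \tag{2}$$

where $0/0=0$ and a positive number divided by $0$ is $+\infty$. The controller is *drift-free* if $\|k\|_\infty<+\infty$ along every solution.

The three controllers of [10] have the form $u=\kappa(x,z)$, with $\kappa$ smooth and $\kappa(0,z)=0$. For such controllers, boundedness of $(x,z)$ implies boundedness of $k$. Definition (2) does not depend on the coordinates used for the controller state, and it prevents an infinite gain from being hidden in a relay. Locally Lipschitz controllers with $\kappa(0,z)\ne0$ are treated in Section 7.

Let $b:\mathbb R_+\to\mathbb R_+$ be continuous and non-decreasing. The controller *has asymptotic gain $b$* if there is a non-decreasing function $C:\mathbb R_+\to(0,+\infty)$ such that every solution satisfies

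$$\|x\|_a\le C(|\Theta|)\,b(\|d\|_a). \tag{3}$$

This is the practical Output Asymptotic Gain (p-OAG) property of [10], with asymptotic residual constant $C(|\Theta|)b(0)$. The definition in [10] uses $\|d\|_\infty$ and all initial states of a time-invariant closed loop. In that setting the two forms are equivalent, as one sees by restarting the solution at a late time. The *zero p-OAG* property is the estimate $\|x\|_a\le\varepsilon$ for all bounded disturbances.

# 3) The Asymptotic Gains That Are Attainable Without Drift

**Theorem 1 (Integral criterion for drift-free adaptive control):** *Let $b:\mathbb R_+\to\mathbb R_+$ be continuous and non-decreasing. Plant (1) admits a drift-free controller with asymptotic gain $b$ if and only if*

$$\int_0^1\frac{ds}{b(s)}<+\infty. \tag{4}$$

*More precisely:*

**(a)** *Suppose that (4) fails and that a controller satisfies (3). Then for every $\Theta$, every $x(0)\ne0$ and every $D>0$ there is a disturbance with $\|d\|_\infty\le D$ and $d(t)\to0$ for which $\|k\|_\infty=+\infty$.*

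**(b)** *Suppose that (4) holds and let $\varepsilon>0$. Then there is a controller that satisfies (3) and $\|x\|_a\le\varepsilon$ along every solution, and for which $\|x\|_\infty+\|k\|_\infty$ is bounded on bounded sets of $(\Theta,x(0),\|d\|_\infty)$.*

**Discussion of Theorem 1:** Condition (4) holds whenever $b(0)>0$, which is the case of deadzone designs. It also holds if $b(s)$ behaves near zero like $s^\alpha$ with $0<\alpha<1$, or like $s\ln^2(1/s)$. Then part (b) gives bounded gain, the zero p-OAG property, and an error that tends to zero with the disturbance, with no parameter bound and no excitation assumption. Condition (4) fails for $s$ and for $s\ln(1/s)$.

When $\Theta$ is known, every stabilizing linear feedback has a linear asymptotic gain. Drift-free adaptation cannot recover this property, even with arbitrary dependence of the constant on $\Theta$.

**Corollary 1:** *No drift-free controller for (1) satisfies $\|x\|_a\le c(\Theta)\|d\|_a$ along all solutions, for any function $c:\mathbb R^{m\times n}\to(0,+\infty)$.*

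**Proof:** Suppose that the estimate holds, and let $|\tilde\Theta-\Theta|\le1/(2c(\Theta))$. Solutions for $\tilde\Theta$ are bounded, so the exchange property gives $\|x\|_a\le c(\Theta)\|d\|_a+\|x\|_a/2$ for them. Thus the constant $2c(\Theta)$ works in a neighborhood of $\Theta$. By compactness of closed balls, (3) holds with $b(s)=s$, and Theorem 1(a) applies. ◁

# 4) Proving That the Integral Condition Is Necessary

We use a small disturbance to imitate a nonlinear plant whose effective parameter changes as $|x|$ decreases. At each amplitude, this plant is so close to some linear plant that (3) forbids the solution from remaining there. The controller is therefore obliged to regulate the nonlinear plant. If (4) fails, the effective parameter can travel an infinite distance on the way to the origin.

Fix a controller satisfying (3), a number $D>0$ and a length $\ell\in(0,+\infty]$. Let $\Pi$ be a path in $\mathbb R^{m\times n}$ with Lipschitz constant $1$, defined on $[0,\ell]$, or on $\mathbb R_+$ if $\ell=+\infty$. A *chain* is a sequence $(\vartheta_j,s_j)$ with $0=\vartheta_0<\vartheta_1<\cdots$ and $D=s_0>s_1>\cdots$ such that

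$$s_j-s_{j+1}>(\vartheta_{j+1}-\vartheta_j)\,C(|\Pi(\vartheta_j)|)\,b(s_j). \tag{5}$$

If $\ell$ is finite, the chain must be finite and end at $(\ell,0)$. If $\ell=+\infty$, it must satisfy $\vartheta_j\to+\infty$ and $s_j\to0$.

Chains are obtained from Riemann sums. Suppose that $C(|\Pi|)\le\bar C$ on an interval of length $\Delta>0$ and that $\int_0^S ds/b(s)>\bar C\Delta$. By monotone convergence, there are $\eta>0$ and $S=s_0>\dots>s_l>0$ with

$$\sum_{j<l}\frac{s_j-s_{j+1}}{\bar Cb(s_j)+\eta}\ge\Delta .$$

Choose the increments $\vartheta_{j+1}-\vartheta_j$ proportional to these terms, with sum $\Delta$. Then (5) holds, and it continues to hold if $s_l$ is lowered. This gives chains in two situations:

- $C\equiv1$ and $\ell<\int_0^Dds/b(s)$.
- Condition (4) fails, with $\Pi$ and $D$ arbitrary. Here $\int_0^Sds/b(s)=+\infty$ for all $S>0$. For $\ell=+\infty$, repeat the construction on successive unit intervals, at least halving $s$ each time.

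Given a chain, define

$$W(r)=\inf_j(\vartheta_jr+s_j)\quad(r\ge0),\qquad w(x)=\Pi\!\left(\frac{W(|x|)}{|x|}\right)x,\qquad w(0)=0. \tag{6}$$

The function $W$ is concave and continuous, with $W(0)=0$ and $0\le W\le D$. For every $j$,

$$|w(x)-\Pi(\vartheta_j)x|\le\big|W(|x|)-\vartheta_j|x|\big|. \tag{7}$$

In particular, $\omega(x)=w(x)-\Pi(0)x$ is an allowed state-dependent disturbance with $|\omega|\le D$ and $\omega(0)=0$.

For an infinite chain, $W(r)/r\to+\infty$ as $r\to0$, because $W(r)/r\ge\min(\vartheta_j,s_j/r)$ for every $j$. For a finite chain, let $r_0>0$ be the largest $r$ with $W(r)=\ell r$. Then $w(x)=\Pi(\ell)x$ for $|x|\le r_0$.

**Lemma 1:** *Suppose that a solution satisfies $\Theta x+d=w(x)+e$, where $\|e\|_a=0$. Then $\|x\|_a=0$ if the chain is infinite, and $\|x\|_a<r_0$ if it is finite.*

**Proof:** By (3), the solution is bounded. Put $a=\|x\|_a$ and suppose that the conclusion fails. Then $a>0$, and the infimum defining $W(a)$ is attained at an index $j$ that is not the last one. Comparing the indices $j$ and $j+1$ and using (5), we get

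$$a\ge\frac{s_j-s_{j+1}}{\vartheta_{j+1}-\vartheta_j}>C(|\Pi(\vartheta_j)|)\,b(s_j). \tag{8}$$

By concavity, $\vartheta_jr\le rW(a)/a\le W(r)\le\vartheta_jr+s_j$ for $r\in[0,a]$. The same signal $x$ is the solution for the parameter $\Pi(\vartheta_j)$ and the bounded disturbance $\tilde d=w(x)-\Pi(\vartheta_j)x+e$. Estimate (7) and continuity of $W$ give $\|\tilde d\|_a\le s_j$. Hence (3) contradicts (8). ◁

We also need a consequence of pole placement. For every $\alpha>0$ there are matrices $F$ and $P=P'\ge I$ such that

$$(A+BF)'P+P(A+BF)\ge2\alpha P. \tag{9}$$

**Proof of Theorem 1(a):** Take $F$ and $P$ from (9) with $\alpha=1$. Let $\Pi$ run at unit speed from $\Theta$ to $F$, and then along the ray $F+\lambda B'P$, $\lambda\ge0$. Choose an infinite chain and apply $d=w(x)-\Theta x$. Then $\|d\|_\infty\le D$. By Lemma 1, $x(t)\to0$, and therefore $d(t)\to0$.

Suppose that $\|k\|_\infty=L<+\infty$. For all sufficiently small $x\ne0$ we have $w(x)=(F+\lambda B'P)x$ with $\lambda\ge L^2/4$. At these points $V=x'Px$ satisfies

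$$\dot V\ge2|x|^2+2\lambda|B'Px|^2-2L|B'Px||x|\ge0.$$

Thus $V$ cannot decrease near the origin. Since $x(0)\ne0$, this contradicts $x(t)\to0$. ◁

# 5) Proving That the Integral Condition Is Sufficient

A deadzone law can stop adapting while the loop has almost no stability margin. Small disturbances can then sustain a large error inside the deadzone. The controller below detects this situation and deliberately amplifies the state, using a bounded extra gain, until the deadzone law resumes. The test for amplifying becomes easier to pass as the amplitude grows, so a small disturbance cannot interrupt the process. Condition (4) is what allows the threshold of this test to remain in a bounded interval.

For $\Lambda\in\mathbb R^{m\times n}$, consider

$$\dot x=(A+B\Lambda)x+B(|x|r+d), \tag{10}$$

where $r(t)\in\mathbb R^m$ is measurable. A *$(\Lambda,\rho)$-motion* is a nonzero solution with $d\equiv0$ and $\|r\|_\infty\le\rho$. Equivalently, it is a nonzero solution of $\dot x=(A+B\Lambda+BF(t))x$ with $|F(t)|\le\rho$. To pass from one form to the other, take $F=rx'/|x|$ or $r=Fx/|x|$. Define the stability margin

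$$\mu(\Lambda)=\inf\{\rho\ge0:\ |x(t)|/|x(0)|\text{ is unbounded over all }t\ge0\text{ and all }(\Lambda,\rho)\text{-motions}\}.$$

It is finite by controllability. Every $(\Lambda,\rho)$-motion is a $(\tilde\Lambda,\rho+|\Lambda-\tilde\Lambda|)$-motion, so

$$|\mu(\Lambda)-\mu(\tilde\Lambda)|\le|\Lambda-\tilde\Lambda|. \tag{11}$$

**Lemma 2:** *For all $R,Q>0$ there are positive integers $N,T$ with the following properties, valid for $|\Lambda|\le R$.*

**(i)** *If $\mu(\Lambda)\le3$, then from every $x(0)\ne0$ some $(\Lambda,4)$-motion satisfies $|x(t)|>Q|x(0)|$ at a time $t\le T$.*

**(ii)** *If $\mu(\Lambda)\ge7/4$ and $\|r\|_\infty\le1$, then every solution of (10) satisfies $|x(t)|\le Ne^{-t/N}|x(0)|+N\|d\|_\infty$.*

**Proof:** (i) The transition matrices corresponding to $|F(t)|\le4$ form an unbounded semigroup. The vectors with bounded orbit under this semigroup form a proper invariant subspace $X$. Taking $F$ constant shows that $X$ is invariant under $A+B\Lambda$ and under all matrices $BF$. If $X\ne\{0\}$, then $X$ contains the range of $B$, and controllability gives $X=\mathbb R^n$. Hence $X=\{0\}$, and a suitable motion exists from each nonzero state.

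The same $F(\cdot)$ and the same time work for nearby pairs $(\Lambda,x(0))$. Homogeneity and compactness of $\{|\Lambda|\le R,\ \mu(\Lambda)\le3,\ |x(0)|=1\}$ give $T$.

(ii) Cover the compact set $\{|\Lambda|\le R,\ \mu(\Lambda)\ge7/4\}$ by finitely many balls of radius $1/8$, with centers $\Lambda_j$ in the set. Each $(\Lambda,3/2)$-motion is a $(\Lambda_j,13/8)$-motion for some $j$. Therefore these motions satisfy $|x(t)|\le N_0|x(0)|$ with a common $N_0$.

Let $x$ be a $(\Lambda,1)$-motion. By controllability, there is a solution of $\dot\zeta=(A+B\Lambda)\zeta+Be$ with $\zeta(0)=0$ and $\zeta(1)=x(1)$. On $[0,1]$ the norms $|x(t)|$ are comparable to $|x(1)|$. We can therefore arrange that $|e(t)|,|\zeta(t)|\le c|x(t)|$, with $c$ depending only on $R$.

Put $\eta=1/(5c)$. The input that generates $x+\eta\zeta$ has norm at most $6|x|/5$, whereas $|x+\eta\zeta|\ge4|x|/5$. Hence $x+\eta\zeta$ is a $(\Lambda,3/2)$-motion from $x(0)$ to $(1+\eta)x(1)$. Repeating this on successive unit intervals and using homogeneity, we get $(1+\eta)^j|x(j)|\le N_0|x(0)|$ for all integers $j\ge0$.

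Thus the transition matrices corresponding to $|F(t)|\le1$ decay exponentially and uniformly. Variation of constants gives (ii). ◁

**Proof of Theorem 1(b):** Shifting $\Theta$ by a known matrix, we may assume that $A$ is Hurwitz. We may also assume that

$$b(\nu s)\le\nu^2b(s)\qquad\text{for }\nu\ge1. \tag{12}$$

Indeed, define $\tilde b$ by

$$\frac1{\tilde b(s)}=\frac2{s^2}\int_0^s\frac{t\,dt}{b(t)}=2\int_0^1\frac{t\,dt}{b(st)},\qquad\tilde b(0)=b(0).$$

This function is continuous, non-decreasing and at most $b$. It satisfies (12), and it satisfies (4) by Fubini's theorem. So we can replace $b$ by $\tilde b$.

*Step 1: The controller.* Let $A'P+PA=-2I$, $V=x'Px$ and $\bar\varepsilon=\lambda_{\min}(P)\varepsilon^2$. Set

$$u=-KB'Px+|x|r(t),\qquad\dot K=(V-\bar\varepsilon)^+,\qquad K(0)=0. \tag{13}$$

Define $\beta=\int_0^1ds/b(s)$ and the increasing threshold

$$\sigma(a)=3-\frac1\beta\int_0^1\frac{ds}{a+b(s)}\in[2,3),\qquad a\ge0. \tag{14}$$

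The signal $r$ is generated in epochs $[t_i,t_{i+1})$, with $t_0=0$. Write $a_i=|x(t_i)|$. On $[t_i,t_i+1)$, let $r$ take the values $0,e_1,\dots,e_m$ on $m+1$ equal consecutive subintervals. From the measurements, form

$$Z(t)=\int_{t_i}^tx\,d\tau,\qquad Y(t)=x(t)-x(t_i)-AZ(t)-B\int_{t_i}^t|x|r\,d\tau,\qquad G_i=\int_{t_i}^{t_i+1}ZZ'dt.$$

When $G_i$ is invertible, put

$$\hat\Lambda_i=(B'B)^{-1}B'\Big(\int_{t_i}^{t_i+1}YZ'dt\Big)G_i^{-1}.$$

The epoch is *active* if $G_i$ is invertible, $x(t_i+1)\ne0$ and $\mu(\hat\Lambda_i)<\sigma(a_i)$. If it is not active, or if $|x(t_i+1)|\ge2a_i$, it ends at $t_i+1$.

Otherwise, by Lemma 2(i), there is a least positive integer $T_i$ such that some $(\hat\Lambda_i,4)$-motion from $x(t_i+1)$ exceeds $3a_i$ in norm within time $T_i$. Apply the signal $r$ of one such motion, and end the epoch as soon as $|x|=2a_i$ or the time $T_i$ has elapsed.

Every epoch has finite length at least $1$, and $|r|\le4$ at all times.

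*Step 2: Boundedness.* Let $|\Theta|\le R$ and $\|d\|_\infty\le D$, and put $\bar R=R+4$. Then

$$\dot V\le-2|x|^2-2K|B'Px|^2+2|B'Px|(\bar R|x|+|d|).$$

It follows that $\dot V\le c\dot K$ whenever $V\ge2\bar\varepsilon$, with $c$ depending only on $R$ and $D$. Hence

$$V(t)\le\max(V(0),2\bar\varepsilon)+cK(t). \tag{15}$$

Completing squares also gives

$$\dot V\le-V/|P|+|d|^2/K\qquad\text{when }K\ge\bar R^2. \tag{16}$$

Put $K^*=\max(\bar R^2,|P|D^2/\bar\varepsilon)$ and $\bar V=\max(V(0),2\bar\varepsilon)+cK^*$. Until $K$ reaches $K^*$, estimate (15) gives $V\le\bar V$. Afterwards, by (16), $(V-\bar\varepsilon)^+$ decays exponentially at rate at least $1/|P|$. Thus $V\le\bar V$ and $K\le K^*+|P|\bar V$ for all times.

The loop is therefore well posed. Since $k\le K|B'P|+4$, the claimed uniform bound holds. The function $K$ has a finite limit $K_\infty$, and Barbălat's lemma gives $\|x\|_a\le\varepsilon$.

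*Step 3: Estimates on late epochs.* It remains to prove (3). From now on, constants depend only on $R$ and on the design data. Fix $\delta>\|d\|_a$. By monotonicity of $b$,

$$\delta\le\beta b(\delta)\qquad\text{if }\delta\le1. \tag{17}$$

If $\delta>1$, then $\|x\|_a\le\varepsilon b(\delta)/b(1)$. If $\delta\le1$ and $K_\infty>\bar R^2$, then (16) and (17) bound $\|x\|_a$ by a constant times $b(\delta)$. So assume that $\delta\le1$ and $K_\infty\le\bar R^2$.

The matrix $\Lambda=\Theta-K_\infty B'P$ now lies in a ball that depends only on $R$. The solution satisfies (10) with the disturbance $d+(K_\infty-K)B'Px$, whose norm is eventually at most $\delta$. We claim that there is a constant $N\ge1$ such that all sufficiently late epochs have the following properties.

**(E1)** $|x(t)|\le N(a_i+\delta)$ on $[t_i,t_{i+1}]$.

**(E2)** If $a_i\ge N\delta$, then $G_i$ is invertible, $x(t_i+1)\ne0$ and $|\hat\Lambda_i-\Lambda|\le N\delta/a_i$.

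**(E3)** If $a_i\ge N\delta$ and the epoch is active, then $a_{i+1}\ge2a_i$.

Property (E1) follows from Gronwall's inequality on the first time unit and from the stopping rule afterwards.

For (E2), first consider (10) with zero disturbance and $a_i=1$. The solution does not vanish. If $G_ip=0$, then $p'x\equiv0$ on $[t_i,t_i+1]$, so $p'(A+B\Lambda)x+|x|p'Br=0$. Since $x$ is continuous and the jumps of $r$ span $\mathbb R^m$, we get $p'B=0$, and then $p'(A+B\Lambda)x\equiv0$. Repeating the argument gives $p'(A+B\Lambda)^jB=0$ for all $j$, so $p=0$.

By compactness, homogeneity and Gronwall's inequality, there is therefore a constant $c_1$ such that, in the presence of the disturbance, $a_i\ge c_1\delta$ implies

$$G_i\ge(a_i^2/c_1)I,\qquad|Z|\le c_1a_i,\qquad|x(t_i+1)|\ge a_i/c_1.$$

Also $|(B'B)^{-1}B'Y-\Lambda Z|\le\delta$. Hence $|\hat\Lambda_i-\Lambda|\le c_1^2\delta/a_i$, which proves (E2).

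For (E3), take $N\ge\max(c_1,c_1^2)$, so that $|\hat\Lambda_i-\Lambda|\le1$. Lemma 2(i) with $Q=3c_1$ bounds $T_i$ by a constant. While $|x|\le2a_i$, the model error and the disturbance together contribute at most $|B|(2c_1^2+1)\delta$ to $\dot x$. By Gronwall's inequality, $x$ stays within $c_2\delta$ of the planned motion, for a constant $c_2$. The planned motion exceeds $3a_i$. If $N\ge c_2$, then $|x|$ must reach $2a_i$, which proves (E3).

Enlarge $N$ so that Lemma 2(ii) also holds on the ball containing $\Lambda$.

*Step 4: Amplification cannot be interrupted.* Put $\nu=\max(1,12N\beta)$. If $\nu\delta>1$, then (12) gives $\|x\|_a\le\varepsilon\le\varepsilon\nu^2b(\delta)/b(1)$. Otherwise, define

$$a^*=\max(4N\delta,b(\nu\delta))\le\max(4N\beta,\nu^2)\,b(\delta).$$

For $a\ge a^*$, restricting the integral to $[0,\nu\delta]$ gives

$$\sigma(2a)-\sigma(a)=\frac1\beta\int_0^1\frac{a\,ds}{(a+b(s))(2a+b(s))}\ge\frac{\nu\delta}{6\beta a}\ge\frac{2N\delta}a. \tag{18}$$

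Suppose that a late epoch is active and has $a_i\ge a^*$. Then $a_{i+1}\ge2a_i$ by (E3). By (11), (E2) and (18),

$$\mu(\hat\Lambda_{i+1})\le\mu(\hat\Lambda_i)+\frac{2N\delta}{a_i}<\sigma(2a_i)\le\sigma(a_{i+1}).$$

So the next epoch is active too. By induction the amplitude doubles forever, contrary to Step 2. Hence every late active epoch has $a_i<a^*$. There are two cases.

<u>*Case 1:*</u> $\mu(\Lambda)<7/4$. A late epoch with $a_i\ge a^*$ would have $\mu(\hat\Lambda_i)<7/4+1/4\le\sigma(a_i)$ and would be active. Thus $a_i<a^*$ for all late epochs, and (E1) gives $\|x\|_a\le N(a^*+\delta)$.

<u>*Case 2:*</u> $\mu(\Lambda)\ge7/4$. On late active epochs, $|x|\le N(a^*+\delta)$. Outside them, $|r|\le1$. Apply Lemma 2(ii) from the end of the most recent active epoch, or from a fixed late time if there are only finitely many active epochs. This gives $\|x\|_a\le N^2(a^*+\delta)+N\delta$.

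In all cases $\|x\|_a\le C(R)b(\delta)$, and $C$ can be taken non-decreasing by using integer values of $R$. Letting $\delta$ decrease to $\|d\|_a$ proves (3). ◁

**Remark:** This is an existence result, and we make no claim about the cost of evaluating $\mu$ or planning $r$. The estimate $\hat\Lambda_i$ may be large when $x$ is small, but it is never used as a feedback gain. In the scalar case all of this reduces to one comparison per sampling period.

# 6) The Price of Accuracy for the Scalar Plant

Consider the benchmark of [10],

$$\dot y=\theta y+u+d. \tag{19}$$

Suppose that $b$ satisfies (4) and that $b(s)=\varepsilon$ for $s\ge S$, where $\varepsilon,S>0$. Every $b$ satisfying (4) dominates a function of this kind, namely $\min(b,b(1))$. Define

$$\psi(a)=\Gamma\int_0^S\frac{ds}{a+b(s)},\qquad\Gamma=5000,\qquad c=\psi(0),\qquad h=\frac1{15c}.$$

The numerical constants are not optimized. With $t_i=ih$ and $a_i=|y(t_i)|$, the controller is

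$$u=-(K+v)y,\qquad\dot K=q(y),\qquad K(0)=0,\qquad q(y)=\ln\max(1,|y|/\varepsilon), \tag{20}$$

where $v=v_i$ on $[t_i,t_{i+1})$, $v_0=0$, and

$$v_i=\begin{cases}0,&\text{if }a_i>a_{i-1}\exp\big((c+\psi(a_i)-v_{i-1})h\big),\\ 3c,&\text{otherwise.}\end{cases} \tag{21}$$

Notice that the switch selects the *lower* gain when the observed growth is fast.

**Theorem 2 (Accuracy versus feedback gain):**

**(a)** *Let $b$ be any continuous, non-decreasing, non-negative function. Suppose that a controller for (19) guarantees $\|y\|_a\le b(\|d\|_a)$ for all constant $\theta$. Then, for all $\theta$, all $y(0)\ne0$ and all $D>0$,*

$$\sup_{\|d\|_\infty\le D}\|k\|_\infty\ge\theta+\int_0^D\frac{ds}{b(s)}. \tag{22}$$

**(b)** *Let $b$ satisfy (4) and equal $\varepsilon$ on $[S,+\infty)$. Let $\theta$ be constant or, more generally, bounded and locally absolutely continuous with $\|\dot\theta\|_a=0$. Under controller (20), (21), all variables are bounded, and*

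$$\|y\|_a\le b(\|d\|_a), \tag{23}$$

$$\|k\|_\infty\le2\Big(\|\theta^+\|_\infty+\int_0^{\|d\|_\infty}\frac{ds}{b(s)}\Big)+q(y(0))+3c. \tag{24}$$

**Discussion of Theorem 2:** For $b\equiv\varepsilon$, the excess gain in (22) is $D/\varepsilon$, the familiar price of a deadzone. For $b(s)=\alpha+\gamma s$, it is $\gamma^{-1}\ln(1+\gamma D/\alpha)$. Thus any design with a fixed linear asymptotic gain $\gamma$ has a worst-case feedback gain that diverges as its residual constant $\alpha$ is reduced.

**Proof:** (a) Let $0<\ell<\int_0^Dds/b(s)$. Take $\Pi(\vartheta)=\theta+\vartheta$, a finite chain, and $d=w(y)-\theta y$. By Lemma 1, $\dot y=(\theta+\ell)y+u$ for all large $t$. If $\|k\|_\infty<\theta+\ell$, then $|\dot y|/|y|$ is bounded, so $y$ never vanishes, and $|y|$ eventually grows exponentially. This contradicts boundedness of $y$, and (22) follows.

(b) Put $K^*=\|\theta^+\|_\infty+\|d\|_\infty/\varepsilon$. When $|y|\ge\varepsilon$ we have $\dot y/y\le K^*-K$. Hence $q(y)^2+(K-K^*)^2$ is non-increasing. So $y$ is bounded and $K\le2K^*+q(y(0))$. Since $b\le\varepsilon$, estimate (24) follows. Moreover, $K$ converges, and Barbălat's lemma gives $a:=\|y\|_a\le\varepsilon$.

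Suppose that $a>b(\|d\|_a)$. Choose $\delta\in(\|d\|_a,S)$ with $b(\delta)<a$, and set $\eta=3\delta/a$. Since $\delta/a\le\int_0^\delta ds/b(s)\le c/\Gamma$, we have $\eta\le c/4$.

Choose a large time $t^*$ with $|y(t^*)|\ge e^{-0.01}a$, and put $\lambda=\theta(t^*)-K(t^*)$. If $t^*$ is large enough, then on $J=[t^*-3h,t^*+3h]$,

$$|y|\le e^{0.01}a,\qquad|\dot y-(\lambda-v)y|\le\delta. \tag{25}$$

In particular, at points of $J$ where $|y|\ge a/3$,

$$\Big|\frac d{dt}\ln|y|-(\lambda-v)\Big|\le\eta. \tag{26}$$

If $\lambda>4c$, then (26) gives $|y(t^*+h)|\ge e^{ch/2}|y(t^*)|=e^{1/30}|y(t^*)|$, contrary to (25). If $\lambda<-c$, the same contradiction occurs at $t^*-h$. Hence $|\lambda-v|\le4c$. It follows from (26) that $|y|\ge e^{-15ch}|y(t^*)|>a/3$ throughout $J$.

For $[t_{l-1},t_{l+1}]\subset J$, put $\hat\lambda_l=v_{l-1}+h^{-1}\ln(a_l/a_{l-1})$. By (26), $|\hat\lambda_l-\lambda|\le\eta$. Rule (21) selects $v_l=0$ exactly when $\hat\lambda_l>c+\psi(a_l)$, and $0<\psi\le c$. Therefore, on $[t_l,t_{l+1}]$:

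- if $v_l=0$, then $\frac d{dt}\ln|y|\ge c-2\eta\ge c/2$;
- if $v_l=3c$, then $\frac d{dt}\ln|y|\le-c+2\eta\le-c/2$.

Thus $|y|$ is monotone on a sampling interval containing $t^*$, and one of its endpoints $t_i$ satisfies $a_i\ge|y(t^*)|$. Note that $[t_{i-2},t_{i+1}]\subset J$. By (25), neither $a_{i-1}$ nor $a_{i+1}$ can be as large as $e^{1/30}a_i$. Hence $v_{i-1}=0$ and $v_i=3c$. These two decisions imply

$$\psi(a_{i-1})-\psi(a_i)<\hat\lambda_{i-1}-\hat\lambda_i\le6\delta/a.$$

On the other hand, $a_i-a_{i-1}\ge a_{i-1}/30\ge a/90$, so

$$\psi(a_{i-1})-\psi(a_i)\ge\Gamma\int_0^\delta\frac{(a_i-a_{i-1})\,ds}{(a_{i-1}+b(s))(a_i+b(s))}\ge\frac{\Gamma\delta}{810a}>\frac{6\delta}a.$$

This contradiction proves (23). ◁

The next two examples explain why Theorem 1 concerns asymptotic gains and linear plants. Both use an arbitrary controller with the following property: for the plant $\dot y=u+d$ there are $D,L>0$ such that

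$$|y(0)|\le1,\quad\|d\|_\infty\le D\quad\Longrightarrow\quad\|k\|_\infty\le L. \tag{27}$$

For the controllers of the form used in [10], property (27) follows from the practical Uniform Bounded-Input-Bounded-State (p-UBIBS) property.

**Example 1 (Convergence cannot be uniform):** Let $d$ equal $2Ly$, saturated at $\pm D$, and take a small $y(0)>0$. By (27), $Ly\le\dot y\le3Ly$ until $y$ reaches $D/(2L)$. Up to that time, $y$ is the disturbance-free solution of (19) with $\theta=2L$. The time at which this fixed level is reached tends to infinity as $y(0)\to0$. So for $\theta=2L$ the closed loop is neither uniformly globally asymptotically output stable nor input-to-output stable in the sense of [10]. ◁

**Example 2 (Nonlinear regressors can force a residual error):** Consider $\dot y=\theta_1y+\theta_2y^3+u+d$. Let $r=\min(1,D/(12L))$. Put $\omega(y)=2L(y-y^3/r^2)$ for $|y|\le2r$, extended by constants outside this interval, so that $|\omega|\le D$.

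Apply $d=\omega(y)$ with $\theta_1=\theta_2=0$ and $y(0)=r$. By (27), $\dot y>0$ near $y=r/2$ and $\dot y<0$ near $y=2r$, so $y$ stays in $[r/2,2r]$. The same signal is a disturbance-free solution for $\theta_1=2L$, $\theta_2=-2L/r^2$. Hence exact regulation for all parameters is incompatible with (27). In this sense the residual constant of DADS cannot be removed for the full class of matched nonlinear plants in [9, 10]. ◁

# 7) Drift and Bursting under Locally Lipschitz Controllers

We now consider controllers of the form

$$u=\kappa(x,z),\qquad\dot z=g(x,z),\qquad z\in\mathbb R^p, \tag{28}$$

where $\kappa$ and $g$ are locally Lipschitz on $\mathbb R^n\times\mathbb R^p$ and $p$ is arbitrary. Integral action and internally generated probing signals are allowed. In this section drift means unboundedness of the state $(x,z)$.

**Theorem 3 (Drift or bursting):** *Suppose that, for one constant $\Theta_0$ and one initial state, the solution of (1), (28) is bounded on $\mathbb R_+$ for every bounded disturbance that tends to zero. Then:*

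**(a)** *There are an initial state, a bounded Lipschitz function $\Theta(t)$ with $\|\dot\Theta\|_a=0$, and a bounded disturbance with $d(t)\to0$, for which the solution is bounded but $\|x\|_a>0$.*

**(b)** *If (3) holds for all constant $\Theta$ and all initial states, then $b$ satisfies (4).*

**Discussion of Theorem 3:** By Theorem 2(b) with $b(0)=0$, the behavior in part (a) does not occur for controller (20), (21). Thus, already for the scalar plant, one binary switch achieves a combination of properties that no controller (28) achieves.

**Proof:** *Step 1: A bounded trap.* There are a state and a number $\delta_0>0$ such that the set $\Omega$ reachable from that state, with $\Theta=\Theta_0$ and $|d|\le\delta_0$, is bounded. Otherwise, starting from the given initial state, we could successively drive the norm of $(x,z)$ above $j$ with $|d|\le1/j$, for $j=1,2,\dots$. With a unit pause after each stage, this would give a vanishing disturbance and an unbounded solution.

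Choose an open ball containing $\Omega$, and let $L>0$ be a Lipschitz constant for $\kappa$ and $g$ on its closure.

*Step 2: Escape from the trap.* Take $F,P$ from (9) with $\alpha=3L$, and put $\Theta_1=F+LB'P$. We claim that, for $\Theta=\Theta_1$ and any $\rho>0$, some disturbance with $|d|\le\rho$ drives any given state of $\Omega$ out of the ball.

Let $(\xi,\zeta)$ be the difference of two disturbance-free solutions in the ball. Completing squares gives

$$\frac d{dt}\xi'P\xi\ge6L\xi'P\xi-L|\xi|^2-L|\zeta|^2,\qquad\frac d{dt}|\zeta|^2\le L|\xi|^2+3L|\zeta|^2.$$

Since $P\ge I$, the function $H=\xi'P\xi-|\zeta|^2$ satisfies $\dot H\ge4LH$.

Now start two solutions at the same state, one with $d\equiv0$ and one with $d=\rho e_1$ on $[0,\tau]$ and $d=0$ afterwards. Then $\xi(\tau)=\rho\tau Be_1+O(\tau^2)$ and $\zeta(\tau)=O(\tau^2)$, so $H(\tau)>0$ for small $\tau$. If both solutions stayed in the ball, $H$ would be unbounded. This proves the claim. It also shows that $\Theta_1\ne\Theta_0$.

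*Step 3: Proof of (a).* Put $\eta=\delta_0/(2|\Theta_1-\Theta_0|)$. Let $\Theta(t)$ lie on the segment from $\Theta_0$ to $\Theta_1$, and let $|d|\le\delta_0/2$. A solution starting in $\Omega$ then stays in $\Omega$ as long as $|x|\le\eta$, because $|d+(\Theta-\Theta_0)x|\le\delta_0$.

Fix a state in $\Omega$ and $\rho\in(0,\delta_0/2]$. Consider the parameter histories

$$\Theta^\lambda(t)=\Theta_0+\lambda\pi(t)(\Theta_1-\Theta_0),\qquad\lambda\in[0,1].$$

The function $\pi$ rises from $0$ to $1$, stays at $1$ for a while, and returns to $0$ at a time $T\ge1$. Its slopes are chosen so that $|\dot\Theta^\lambda|\le\rho$.

We can choose the plateau and a disturbance with $|d|\le\rho$ so that, for $\lambda=1$, the inequality $|x|\ge\eta$ occurs before time $T$. Indeed, use $d=0$ during the rise. If $|x|<\eta$ throughout the rise, the state is still in $\Omega$. Then apply Step 2 on the plateau: the solution cannot leave $\Omega$ before $|x|$ reaches $\eta$.

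Keep this $\pi$ and this $d$. Let $U$ be the set of $\lambda$ for which the solution exists on $[0,T]$ and satisfies $|x|<\eta$ there. It is open in $[0,1]$, and $1\notin U$. Let $\lambda^*$ be the least element of its complement.

If $\lambda^*=0$, the corresponding solution stays in $\Omega$ and has $\max|x|\ge\eta$. If $\lambda^*>0$, the solutions for $\lambda<\lambda^*$ stay in $\Omega$. By continuous dependence, the solution for $\lambda^*$ exists on $[0,T]$ and has $\max|x|=\eta$, so it also stays in $\Omega$.

In either case we obtain an excursion to $|x|\ge\eta$ that stays in $\Omega$, has $|d|,|\dot\Theta|\le\rho$, and begins and ends with $\Theta=\Theta_0$. Concatenating such excursions with $\rho\to0$ proves (a).

*Step 4: Proof of (b).* Suppose that (4) fails. Take a finite chain along the segment from $\Theta_0$ to $\Theta_1$, with $D=\delta_0/2$. For $\Theta=\Theta_0$, apply $d=w(x)-\Theta_0x+e$ with $|e|\le\delta_0/2$. Solutions starting in $\Omega$ stay there.

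While $|x|\le r_0$, these are solutions for the parameter $\Theta_1$ and the disturbance $e$. By Step 2, from every state in $\Omega$, an arbitrarily small $e$ produces $|x|\ge r_0$ in finite time. Concatenating such stages, with unit pauses, gives $e(t)\to0$ and $\|x\|_a\ge r_0$. This contradicts Lemma 1. ◁

**Notes and comments**

- The p-OAG, zero p-OAG and p-UBIBS notions are taken from [10]. The closest positive results are the DADS designs [9, 12, 7], their further analysis in [3], and the delay controller of [11]. The DADS results cover nonlinear plants and provide transient estimates, which Theorem 1 does not. When no parameter bound is known, their guaranteed asymptotic estimates contain a positive residual constant. $KL$ estimates in the disturbance-free case are studied in [6]. For projection and switching leakage, which use a known parameter bound, see [5].

- Deadzone adaptation goes back to [15]; see also [4]. The updates of $K$ in (13) and (20) are of this standard type, and Step 2 in the proof of Theorem 1(b) is close to the arguments of [9, 10]. The new design element is the deliberate amplification governed by the thresholds (14) and (21).

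- Bursting was analyzed in [1], and limitations of estimation algorithms without excitation were established in [16]. Theorem 3(a) concerns the closed loop and assumes no estimator structure. Letting one plant imitate another is a standard way to prove limits of feedback. See [19, 13] for discrete-time results that concern stabilizability rather than drift. The summation over amplitudes behind (4) is analogous to the Dini condition in regularity theory.

- The invariant subspace argument and the strict monotonicity of growth rates in Lemma 2 are familiar from the theory of linear inclusions [2, 18]. The rank argument for (E2) is in the spirit of [17]. Least-squares identification on event-triggered intervals appears in [8], and hysteresis switching in [14].

- One case remains open. We do not know whether a controller of the form (28), with bounded state, can attain some $b$ that satisfies (4) and $b(0)=0$ when only constant parameters are allowed. Measurement noise and unmatched uncertainty are not treated here.
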